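\documentclass[11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\DD{\mathbb D}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\onecolumn

\begin{document}

\title{Optimal Delay Near Capacity in Multi-Hop Meshes of Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Traffic that crosses a cascade of $N$ fading channels at a fraction $1-\delta$ of capacity has a mean delay of order $N/\delta$. We determine how much of this delay routing can remove when $K$ cascades run side by side and neighboring relays are joined by fading links. We assume constant-rate traffic, non-interfering links, and capacities that are i.i.d.\ over links and time slots, with a subgaussian law that admits deep fades. Rayleigh fading is an example. For a planar mesh, we prove that the least mean delay is of order $N\bigl(1/(K\delta)+\log^{3/2}(1/\delta)\bigr)$, uniformly in $N$, $K$, and small $\delta$. A centralized causal policy attains this order, and knowledge of all future channel states does not improve it. In three or more dimensions, the logarithmic term becomes $\log(1/\delta)$ for causal policies, and a constant for policies that know the future. The analysis views the service of a mesh as a minimal surface in space and time. The planar policy rests on a causal version of the Leighton--Shor matching theorem.
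\end{abstract}

\section{Introduction}

The rate of a wireless link fluctuates because of fading, and data must wait whenever the rate is low. A basic question of network-layer analysis is how this waiting grows with the length of a route and with the load. Al-Zubaidy, Liebeherr, and Burchard \cite{ALB} studied it for a cascade of $N$ fading channels. They expressed the service of the cascade as a convolution of the services of its links, and obtained backlog and delay bounds that are linear in $N$. These bounds blow up as the load $1-\delta$ approaches one. On a cascade this cannot be avoided, since each hop contributes a mean delay of order $1/\delta$.

A wireless network, however, usually offers more than one route. A relay whose outgoing channel has faded can pass data to a neighbor whose channel is good. We consider $K$ parallel cascades in which neighboring relays are joined by lateral links. If the $K$ relays of a stage could share a buffer, the delay per hop would drop to order $1/(K\delta)$. But lateral links are also fading channels of limited capacity, and a surplus can arise far from the deficit that would absorb it. We ask for the least delay that any routing policy can achieve in such a mesh.

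The main contribution of this paper is the answer, up to constant factors, for all $N$ and $K$ and all small $\delta$ (Theorem~\ref{thm:main}). The least mean delay is of order
\[
N\Bigl(\frac1{K\delta}+\ell(\delta)\Bigr),
\]
where $\ell(\delta)$ depends on the dimension of the mesh and on what the policy knows:
\begin{center}
\begin{tabular}{l|c|c}
 & causal policies & future channel states known\\ \hline
planar mesh & $\log^{3/2}(1/\delta)$ & $\log^{3/2}(1/\delta)$\\
dimension $d\ge3$ & $\log(1/\delta)$ & $1$
\end{tabular}
\end{center}
In a wide mesh, the law $1/\delta$ is thus replaced by a power of $\log(1/\delta)$. Channel prediction gains at most a constant factor in the plane. In three dimensions, it keeps the delay per hop bounded for loads as high as $1-1/K$. We also show that, for causal policies, the plane is the worst and three dimensions are the best among all connected lateral topologies of bounded degree.

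Our starting point is that the convolution in \cite{ALB} computes a minimum cut in space and time. For a cascade the cut is a path. For a mesh it is a surface, which can bend to collect fades and pays for each bend with lateral capacity. In the plane, gain and cost are of the same order on every length scale, and the exponent $3/2$ comes from the interplay of these scales. The main difficulty is to match the cut bound with a causal policy. Correcting each scale separately leads to the exponent $2$. We reach $3/2$ by letting the corrections on coarse scales steer the direction of those on finer scales.

The results concern mean delays, constant-rate traffic, and non-interfering links with i.i.d.\ subgaussian capacities that admit deep fades. Our policies are centralized.

After a review of related work in Sec.~\ref{sec:related}, Sec.~\ref{sec:model} specifies the model. Sec.~\ref{sec:calculus} develops the bounds that follow from cuts. Sec.~\ref{sec:balance} solves the causal balancing problem for one stage, and Sec.~\ref{sec:perf} combines the stages and proves the main theorem. Sec.~\ref{sec:concl} concludes.

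\section{Related Work}\label{sec:related}

End-to-end bounds that are linear in the number of independent nodes were derived with moment generating functions by Fidler \cite{Fidler}, and for fading channels with Mellin transforms in \cite{ALB}. Later work treats heterogeneous channels \cite{Petreska} and sharper tail bounds \cite{CiucuMehri}. The connection between long tandems and directed percolation was developed by Glynn and Whitt \cite{GlynnWhitt}; see Martin \cite{Martin} for slotted queues. In all of these works the route is fixed.

With dynamic routing, back-pressure policies achieve capacity \cite{TE}, with delay bounds proportional to $1/\delta$ \cite{NMR}. Heavy traffic theory shows that the links of a saturated cut can act as a pooled resource \cite{KellyLaws}. This explains the term $1/(K\delta)$, which dominates when the network is fixed and $\delta\to0$. It does not describe networks that are wide compared with $1/\delta$. Logarithmic lower bounds obtained from runs of unfavorable slots are known from Neely's utility--delay tradeoffs \cite{Neely}, and we use this idea in Theorem~\ref{thm:lower}(ii).

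The closest earlier problems concern a single stage. Kanoria, Montanari, Tse, and Zhang \cite{KMTZ} analyze linear controllers and performance limits for storage and transmission on one- and two-dimensional power grids. Bansal and Feldheim \cite{BF} balance random arrivals on a graph with a polylogarithmic gap, using a hierarchy of flows. Okechukwu \cite{Oke} obtains a gap of $O(\log^2n)$ on a cycle with $n$ vertices, which corresponds to the exponent $2$ mentioned above.

The exponent $3/2$ is twice the exponent in the planar matching theorems of Shor \cite{Shor} and of Leighton and Shor \cite{LS}. The latter exponent also governs the correlation length of the planar random field Ising model \cite{DingWirth} and curves in a Brownian potential \cite{OPW}. Our planar lower bound adapts the scale-by-scale construction used in this literature. The upper bound of \cite{LS} estimates all cuts and yields a matching that depends on the entire sample, so it does not provide a causal policy. The change of behavior in three dimensions is the one predicted for random fields by Imry and Ma \cite{IM}, and Lemma~\ref{lem:chain} uses coarse graining in the spirit of \cite{FFS}.

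\section{Network Model}\label{sec:model}

\subsection{Topology and Service}

Let $H$ be a connected graph with $K\ge1$ vertices and degrees at most $\Delta$. The network has nodes $(n,x)$ with $1\le n\le N$ and $x\in H$, each with an infinite buffer. The nodes with first coordinate $n$ form \emph{layer} $n$. A \emph{forward link} leads from $(n,x)$ to $(n+1,x)$, where $(N+1,x)$ denotes a common sink. The $K$ forward links that leave layer $n$ form \emph{hop} $n$. Within each layer, every edge of $H$ gives two \emph{lateral links}, one in each direction. The network is a \emph{planar mesh} if $H$ is a path, and a \emph{$d$-dimensional mesh} if $H$ is the grid $\{1,\dots,L\}^{d-1}$. For $K=1$ it is the cascade of \cite{ALB}.

Time is slotted. As in \cite{ALB}, link $e$ has capacity $X_e(t)=\log g(\gamma_e(t))\ge0$ in slot $t$, where $\gamma_e(t)$ is its signal-to-noise ratio. Its service process is $S_e(\tau,t)=\sum_{i=\tau}^{t-1}X_e(i)$, which is zero for $\tau\ge t$. The $X_e(t)$ are independent copies of a variable $X$, and we choose the unit of data so that $\E X=1$. We call a centered variable $Y$ \emph{$v$-subgaussian} if $\E e^{sY}\le e^{vs^2/2}$ for all real $s$. We assume:
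\begin{itemize}
\item[(A1)] $X-1$ is $v$-subgaussian for some $v<\infty$.
\item[(A2)] $\Pr(X<\eta)>0$ for every $\eta>0$.
\end{itemize}
With $g(\gamma)=1+\gamma$, both hold for Rayleigh, Rician, and Nakagami-$m$ fading at every average SNR.

\subsection{Traffic and Policies}

The network starts empty. In each slot, $1-\delta$ units of fluid traffic arrive at each node of layer~1. A \emph{policy} selects an amount in $[0,X_e(t)]$ for each link and slot, such that all backlogs stay nonnegative. As in \cite{ALB}, data may cross several links in one slot. A general policy may depend on all capacities, including future ones. It is \emph{causal} if its choices in slot $t$ depend only on capacities up to slot $t$ and on independent randomness.

Let $B(t)$ be the total backlog at the start of slot $t$. We define the mean backlog and, following Little's law, the mean delay by
\[
\bar B=\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\E B(\tau),\qquad \bar W=\frac{\bar B}{(1-\delta)K}.
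\]
We write $W_{\rm all}$ and $W_{\rm causal}$ for the infimum of $\bar W$ over all policies and over causal policies.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the law of $X$, on $\Delta$, and on $d$. Throughout, $0<\delta\le\delta_0$, where $\delta_0\le1/2$ is a sufficiently small constant of the same kind. The symbol $\asymp$ means equality up to such constants.

\section{Network Calculus for a Mesh}\label{sec:calculus}

\subsection{Cuts and Convolution}

A \emph{cut} at time $t$ assigns a time $u_v\in\{0,\dots,t\}$ to each node $v$, and the time $t$ to the sink. Its set of link--slot pairs is
\[
\mathcal E(u)=\{(e,\tau):\ e=(v,w),\ u_v\le\tau<u_w\}.
\]
The next lemma is a form of Gale's theorem on flows over time \cite{Gale}.

\begin{lemma}\label{lem:cut}
There is a policy such that, for all $t$,
\begin{equation}\label{eq:cut}
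B(t)=\max_u\Bigl\{(1-\delta)\sum_{x\in H}(t-u_{1,x})-\sum_{e=(v,w)}S_e(u_v,u_w)\Bigr\}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Make a copy $(v,\tau)$ of each node for each slot $\tau<t$. Join copies within a slot by the links, with their capacities in that slot. Join $(v,\tau)$ to $(v,\tau+1)$ with infinite capacity, and feed each copy of a node in layer~1 from a common source with capacity $1-\delta$. The source side of a finite cut has the form $\{(v,\tau):\tau\ge u_v\}$. By the max-flow min-cut theorem, a maximum flow leaves the backlog in Eq.~\eqref{eq:cut}, where unused arrivals stay in layer~1.

A maximum flow for horizon $t$ can be augmented to one for horizon $t+1$ along simple paths, which never reduce the flow on an arc into the sink. Hence every horizon has a flow that is maximal for all earlier horizons. A pointwise subsequential limit of these flows is the desired policy.
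\end{IEEEproof}

For a cascade, Eq.~\eqref{eq:cut} is the deconvolution of the arrivals by $S_1*\dots*S_N$, whose exponential is the $(\min,\times)$ backlog bound of \cite{ALB}.

\subsection{Fluctuations of Cuts}

For a cut $u$, let $s_n$ be its average over layer $n$, with $s_{N+1}=t$. For $\eta>0$, set
\[
\Lambda(u)=\sum_{n=1}^N\sum_{\{x,x'\}\text{ edge of }H}|u_{n,x}-u_{n,x'}|,\qquad
\Phi_\eta(u)=\Lambda(u)+K\eta\sum_{n=1}^N|s_{n+1}-s_n|.
\]

\begin{lemma}\label{lem:chain}
Let $H=\{1,\dots,L\}^{d-1}$ with $d\ge3$ and $L\ge1$. Let $\Xi(u)$ be the sum over $\mathcal E(u)$ of independent $1$-subgaussian variables attached to the link--slot pairs. Then, for all $t$ and all $a,\eta>0$,
\[
\E\max_u\{\Xi(u)-a\Phi_\eta(u)\}\le \frac Ca\,N\Bigl(K+\frac1\eta\Bigr).
\]
\end{lemma}

\begin{IEEEproof}
Put $V=N(K+1/\eta)$ and $Z_A=\max\{\Xi(u):\Phi_\eta(u)\le A\}$. The cut $u\equiv t$ shows that $Z_A\ge0$. We first prove
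\begin{equation}\label{eq:ZA}
(\E Z_A^4)^{1/4}\le C\sqrt{AV}.
\end{equation}
The increment $\Xi(u)-\Xi(u')$ is $\varrho(u,u')^2$-subgaussian, where $\varrho(u,u')^2=|\mathcal E(u)\triangle\mathcal E(u')|\le C\|u-u'\|_1$. Dudley's inequality in its tail form \cite[Sec.~8.1]{Ver} bounds the left side of Eq.~\eqref{eq:ZA} by
\[
CD+C\int_0^D\sqrt{\log\mathcal N(\eps)}\,d\eps .
\]
Here $D$ is any bound on the $\varrho$-diameter of $\{\Phi_\eta\le A\}$, and $\mathcal N(\eps)$ is the number of $\varrho$-balls of radius $\eps$ needed to cover this set.

Write $u_{n,x}=s_n+w_{n,x}$. We use the discrete Poincar\'e inequality: on a box with sides at most $4r$, the $\ell^1$-distance of a function from its average is at most $Cr$ times its total variation over the edges of the box. In particular $\|w\|_1\le CLA$. Therefore $|\mathcal E(u)|\le A+A/\eta+2\|w\|_1$, and we may take $D=C\sqrt{A(K+1/\eta)}$. We cover $s$ and $w$ separately, using that at most $(C(1+y/p))^p$ vectors in $\mathbb Z^p$ have $\ell^1$-norm at most $y$.

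Rounding each $t-s_n$ to a multiple of $\eps^2/(NK)$ changes $u$ by at most $\eps^2$ in $\ell^1$. Counting increments, we find at most $(C(1+A/(\eta\eps^2)))^N$ rounded sequences. This contributes at most $C\sqrt N D\le C\sqrt{AV}$ to the integral.

For an integer $1\le r\le L$, partition each coordinate of $H$ into intervals with lengths between $r$ and $2r$. Over all layers, this gives at most $p=NKr^{1-d}$ blocks. Replace $w$ by its block averages, rounded to multiples of $rA/(NK)$. The $\ell^1$-error is at most $CrA$. By the Poincar\'e inequality on pairs of adjacent blocks, the differences between adjacent averages sum in absolute value to at most $Cr^{2-d}A$. After rounding, they sum to at most $Cp$ rounding units. Since $w$ has mean zero in each layer, the differences along spanning trees determine the rounded function up to $3^N$ choices. There are thus at most $e^{Cp}$ approximations.

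For $r<1$, single-vertex blocks with the same rounding unit give error $rA$ and at most $(C/r)^{NK}$ approximations. For $r>L$, the zero function suffices. So error $CrA$ requires entropy at most $CNK\psi(r)$, where $\psi(r)=\log(e/r)$ for $r<1$ and $\psi(r)=r^{-2}$ for $r\ge1$. The contribution of $w$ to the integral is at most
\[
C\sqrt{NKA}\int_0^\infty\sqrt{\psi(r)/r}\,dr\le C\sqrt{AV}.
\]
This proves Eq.~\eqref{eq:ZA}.

With $A_j=2^jV/a^2$, the maximum in the lemma is at most $Z_{A_0}+\sum_{j\ge0}(Z_{A_{j+1}}-aA_j)^+$. Since $(z-y)^+\le z^4/y^3$ for $y>0$, its expectation is at most $CV/a$.
\end{IEEEproof}

\subsection{Lower Bounds on the Backlog}

Regard the arrivals as a hop $0$ whose links have constant capacity $1$. The expected capacity that any hop leaves unused before time $t$ is at most $K\delta t+\E B(t)$. For lower bounds we may assume $\bar B<\infty$, so that $\E B(t)/t\to0$ along some sequence of horizons. We take time averages along this sequence. Then each hop leaves, on average, at most $K\delta$ unused per slot.

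\begin{lemma}\label{lem:test}
Let $u:H\to\{0,\dots,T\}$ be determined by independent coins and by the capacities, in slots $0,\dots,T-1$, of the forward and lateral links that start in one layer. Denote their service processes by $S_x$ and $S_{xx'}$, and set
\[
\Gamma=\E\Bigl[\sum_x\bigl(T-u_x-S_x(u_x,T)\bigr)-\sum_{(x,x')}S_{xx'}(u_x,u_{x'})\Bigr].
\]
Then every policy satisfies $\bar B\ge N(\Gamma-K\delta T)$.
\end{lemma}

\begin{IEEEproof}
Add the flow balances of the nodes $x$ over the slots $u_x\le\tau<T$. This shows that the backlog of the layer at time $T$ is at least its forward inflow during these slots, minus $\sum_xS_x(u_x,T)+\sum S_{xx'}(u_x,u_{x'})$. The inflow is at least the incoming capacity during these slots, minus all capacity that the incoming hop leaves unused in $[0,T)$. The incoming capacities are independent of $u$, so their sum has mean $\E\sum_x(T-u_x)$. Apply this to every layer and every time shift, and average over time.
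\end{IEEEproof}

\begin{theorem}\label{thm:lower}
Under the assumptions of Sec.~\ref{sec:model}:
\begin{itemize}
\item[(i)] Every policy has $\bar B\ge cN(K+1/\delta)$.
\item[(ii)] Every causal policy has $\bar B\ge cNK\log(1/\delta)$.
\item[(iii)] In a planar mesh, every policy has $\bar B\ge cNK\log^{3/2}(1/\delta)$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
By (A2), $X$ is not constant. Symmetrization and H\"older's inequality with fourth moments show that a sum $Y$ of $p$ independent copies of $1-X$ satisfies
\begin{equation}\label{eq:anti}
\E|Y-y|\ge c\sqrt p\qquad\text{for all }y\in\R.
\end{equation}

(i) Take $T=1$. Let $u_x=0$ if the links leaving $x$ have total capacity at most $1/2$, and $u_x=1$ otherwise. Then $\Gamma\ge cK$ by (A2), and Lemma~\ref{lem:test} gives $\bar B\ge cNK$.

Next, take $u\equiv0$ if $\sum_xS_x(0,T)<KT$, and $u\equiv T$ otherwise. Eq.~\eqref{eq:anti} gives $\Gamma\ge c_0\sqrt{KT}$. If $T=\lfloor c_0^2/(4K\delta^2)\rfloor$ is at least one, this choice yields $\bar B\ge cN/\delta$. Otherwise $1/\delta\le CK$, and the first bound suffices.

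(ii) Choose $\eta>0$ with $\Pr(X\ge1+2\eta)>0$. Fix a node and a time $t$. Consider the event that, in each of the slots $t,\dots,t+T-1$, its outgoing forward capacity is at least $1+2\eta$, its incoming forward capacity is at most $1$, and its incoming lateral capacities sum to at most $\eta$. This event has probability at least $p^T$ for a constant $p\in(0,1)$. By causality it is independent of the backlog of the node at time $t$. If the event occurs and that backlog is at most $\eta T/2$, the outgoing forward link leaves at least $\eta T/2$ unused. Averaging over nodes and times, and using Markov's inequality, we get
\[
\delta T\ge\frac{\eta T}2\,p^T\Bigl(1-\frac{2\bar B}{NK\eta T}\Bigr).
\]
Take the largest $T$ with $p^T\ge\sqrt\delta$. The bracket is then at most $1/2$, so $\bar B\ge NK\eta T/4$.

(iii) If $K<\delta^{-1/2}$, the claim follows from (i). Otherwise, let $k$ be the largest integer with $16^k\le\delta^{-1/2}$. Label the path by $0,\dots,K-1$, and let $K'\ge K/2$ be the largest multiple of $16^k$ not exceeding $K$. Let $\beta$ be a positive integer and $T=2\beta16^k$. Attach to each pair $(x,\tau)$ the weight $1-X_x(\tau)$, where $X_x$ is the outgoing forward capacity.

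Start with $u^k\equiv T/2$. For $j=k,\dots,1$, divide $[0,K']$ into intervals $P$ of length $l=16^j$. For each of them, inspect the window
\[
\mathcal W_P=\{(x,\tau):\ x\in P,\ \operatorname{dist}(x,\partial P)\ge l/4,\ 0\le\tau-u^j_x<\beta l/8\}.
\]
Set $\eps_P=-1$ if its total weight is above the median of its distribution, and $\eps_P=1$ if it is below. Break ties by a coin that makes the two signs equally likely. For $x\in P$, put
\[
u^{j-1}_x=u^j_x+\eps_P\,\beta\operatorname{dist}(x,\partial P),
\]
and leave the other values unchanged. Let $u=u^0$. All curves and windows stay within $[0,T)$.

Over $\mathcal W_P$, this step moves the curve by at least $\beta l/4$. Later steps move it by at most $\beta l/30$ in total, and later windows have height at most $\beta l/128$. Hence the windows are disjoint. Moreover, $\mathcal W_P$ lies inside $\{\tau\ge u_x\}$ if $\eps_P=-1$, and outside if $\eps_P=1$. Each inspection therefore sees fresh weights, the signs are independent and fair, and the uninspected weights remain centered given the inspections.

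A window has at least $\beta l^2/16$ elements. Its expected contribution to $\Gamma$ is half the mean distance of its weight from the median, which is at least $c\sqrt\beta\,l$ by Eq.~\eqref{eq:anti}. Each of the $k$ steps thus contributes at least $cK\sqrt\beta$. Each difference $u_{x+1}-u_x$ is a sum of at most $k$ independent terms $\pm\beta$, and $u$ is independent of the lateral capacities. Consequently
\[
\Gamma\ge K\bigl(ck\sqrt\beta-\beta\sqrt k\bigr).
\]
With $\beta=\lfloor c_1k\rfloor$ and a small constant $c_1$, we obtain $\Gamma\ge cKk^{3/2}$. Since $\delta T\le2\beta\sqrt\delta\le1$, Lemma~\ref{lem:test} completes the proof.
\end{IEEEproof}

\section{Causal Balancing of a Layer}\label{sec:balance}

We now consider one layer in isolation. Let $\xi(1),\xi(2),\ldots\in\R^H$ be disturbances, adapted to a filtration $(\mathcal F_t)$, such that
\begin{equation}\label{eq:noise}
\sum_x\xi_x(t)=0,\qquad \E\bigl[e^{a\cdot\xi(t)}\,\big|\,\mathcal F_{t-1}\bigr]\le e^{|a|^2/2}\quad\text{for all }a\in\R^H.
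\end{equation}
We seek small signed stocks $q(t)$ on the vertices and small signed flows $f(t)$ on the edges, computed from $\xi(1),\dots,\xi(t)$, with
\begin{equation}\label{eq:balance}
q(0)=0,\qquad q(t)=q(t-1)+\xi(t)-\dv f(t).
\end{equation}
Here $\dv f$ is the net outflow. For $z=(x,t)$, write $\xi_z=\xi_x(t)$, and call a coefficient $a_z$ \emph{predictable} if it is $\mathcal F_{t-1}$-measurable. Iterating Eq.~\eqref{eq:noise} shows that, for finitely many predictable coefficients,
\begin{equation}\label{eq:mart}
\sum_za_z^2\le v\ \text{ surely}\quad\Longrightarrow\quad\sum_za_z\xi_z\ \text{ is $v$-subgaussian.}
\end{equation}

The pair $(f,q)$ is a flow in space and time with divergence $\xi$. We will obtain it by spreading each $\xi_z$ into the future through a sequence of growing ellipses. Each scale adds a vector to the flow at a given point. We orient the ellipses so that this vector is nearly perpendicular to the sum over the coarser scales, and therefore adds little to its length.

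\subsection{Adaptive Ellipses}

In this subsection and the next, $H=\{1,\dots,K\}$ is a path, and all constants are absolute. Points of $\R^2$ have time as their second coordinate. Fix $k\ge\max\{1,\log K\}$ and set
\[
\lambda=k^{1/2},\qquad R=k^{3/4},\qquad r_i=KM^{-i},
\]
where $M\ge4$ is a constant chosen in Lemma~\ref{lem:slow}. Let $i_*$ be the largest $i\ge0$ with $r_i\ge\sqrt\lambda$, or $0$ if there is none. Then $i_*\le k$ and $r_{i_*}\le M\sqrt\lambda$. Let $\DD$ be the closed unit disc. Fix a smooth probability density $\varphi$ with compact support in the open upper half of $\DD$, and write $\varphi_T(u)=\varphi(T^{-1}u)/\det T$.

For symmetric $2\times2$ matrices, let $\langle G,\Sigma\rangle=\tr G\tr\Sigma-\tr(G\Sigma)$. If $\det\Sigma=1$, this equals $\tr(\Sigma^{-1}G)$. For $|\nu|\le1$, let $\nu^\perp$ be $\nu$ rotated by a right angle, and define
\[
G(\nu)=\lambda\,\nu^\perp(\nu^\perp)^{\mathsf T}+\lambda^{-1}I.
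\]
Then
\begin{equation}\label{eq:G}
\det G(\nu)=|\nu|^2+\lambda^{-2},\qquad\langle G(\nu),\Sigma\rangle=\lambda\,\nu^{\mathsf T}\Sigma\nu+\lambda^{-1}\tr\Sigma.
\end{equation}

For $0\le i\le i_*$, we construct vector fields $J_i$ and fields of positive definite matrices $\Sigma_i$ with determinant one. Write $\Sigma_i=U_iU_i^{\mathsf T}$, where $U_i$ is upper triangular with positive diagonal. Such matrices preserve the upper half-plane. Put
\[
T_i(z)=r_iU_i(z),\qquad\|u\|_{i,z}=|T_i(z)^{-1}u|,\qquad O_i(z)=z+T_i(z)\DD,
\]
\[
\nu_i=\frac{J_i}{\sqrt{R^2+|J_i|^2}},\qquad G_i=G(\nu_i).
\]
Start with $J_0=0$ and $\Sigma_0=I$. Given level $i$, define for all $z\in\R^2$
\begin{equation}\label{eq:update}
\Psi(z)=\Sigma_i(z)+15\int\varphi_{T_i(z)}(z-w)\,\frac{G_i(w)}{\langle G_i(w),\Sigma_i(z)\rangle}\,dw,
\qquad\Sigma_{i+1}=\frac{\Psi}{\sqrt{\det\Psi}}.
\end{equation}
For $z\in H\times\{1,2,\dots\}$, let $T^s=(1-s)T_{i+1}(z)+sT_i(z)$, and define
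\[
V_{i,z}(z+u)=\int_0^1(T^1-T^0)(T^s)^{-1}u\;\varphi_{T^s}(u)\,ds,\qquad
F_i=\sum_z\xi_zV_{i,z},\qquad J_{i+1}=J_i+F_i.
\]
The continuity equation for the densities $\varphi_{T^s}$ gives
\begin{equation}\label{eq:divV}
\dv V_{i,z}=\varphi_{T_{i+1}(z)}(\cdot-z)-\varphi_{T_i(z)}(\cdot-z).
\end{equation}
The integral in Eq.~\eqref{eq:update} sees only the past of $z$, and $V_{i,z}$ is supported in the future of $z$. By induction, $\Sigma_i(z)$ and $J_i(z)$ depend only on disturbances strictly earlier than $z$. In particular, $V_{i,z}$ is predictable.

\begin{lemma}\label{lem:slow}
If $M$ is a sufficiently large constant, then on every sample path:
\begin{itemize}
\item[(a)] $\tr\Sigma_i\le3\lambda$.
\item[(b)] $\Sigma_i/16\le\Sigma_{i+1}\le\Psi/4\le4\Sigma_i$, and hence $\|u\|_{i+1,z}\ge(M/2)\|u\|_{i,z}$.
\item[(c)] If $\|w-z\|_{i,z}\le2$, then $\Sigma_i(z)/2\le\Sigma_i(w)\le2\Sigma_i(z)$.
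\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) The positive definite matrices with $\tr\Sigma\le3\lambda\sqrt{\det\Sigma}$ form a convex cone, because $\sqrt{\det}$ is concave. It contains $I$ and every $G(\nu)$, and hence every $\Sigma_i$.

(b) The integral in Eq.~\eqref{eq:update} is a positive matrix $P$ with $\tr(\Sigma_i^{-1}P)=1$. Thus $\Sigma_i\le\Psi\le16\Sigma_i$ and $16\le\det\Psi\le256$.

(c) We show by induction that $\Sigma_i$ is continuously differentiable, with directional derivatives that satisfy
\begin{equation}\label{eq:lip}
\pm\,\partial_u\Sigma_i(z)\le\tfrac1{10}\|u\|_{i,z}\,\Sigma_i(z).
\end{equation}
This is clear for $i=0$. For the induction step, fix $z_0$ and use the coordinates $T_i(z_0)^{-1}(z-z_0)$. Replace each of the matrices $A=\Sigma_i,G_i,\Psi$ by $U^{-1}AU^{-\mathsf T}$, where $U=U_i(z_0)$. Eq.~\eqref{eq:update} keeps its form, now with $r_i=1$, with $\Sigma_i=I$ at the origin, and with the derivative of $\Sigma_i$ bounded by $1/10$ there. The integrand does not change if $G_i(w)$ is normalized to have trace one. It is then a smooth function of $(z,\Sigma_i(z))$ near $(0,I)$, with bounded support in $w$ and with derivatives bounded independently of $G_i$. Differentiating under the integral and returning to the original coordinates gives
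\[
\pm\,\partial_u\Sigma_{i+1}(z_0)\le C_1\|u\|_{i,z_0}\Sigma_{i+1}(z_0),
\]
where $C_1$ depends only on $\varphi$. By (b), any $M\ge20C_1$ closes the induction.

Now move along the segment from $z$ to $w$. As long as the comparison in (c) holds, the local norm of $w-z$ is at most $2\sqrt2$. By Eq.~\eqref{eq:lip}, each $\log(a^{\mathsf T}\Sigma_ia)$ then changes by at most $2\sqrt2/10<\log2$. The comparison therefore persists up to $w$.
\end{IEEEproof}

We note two consequences. By (a) and the choice of $i_*$, all ellipses $O_i(z)$ have semi-axes at least $1/\sqrt3$. By (b), $T_i^{-1}T_{i+1}$ lies in a fixed compact set of upper triangular contractions with positive diagonal. Hence
\begin{equation}\label{eq:profile}
V_{i,z}(z+T_i(z)u)=r_i^{-1}U_i(z)\,v_{i,z}(u),
\end{equation}
where $v_{i,z}$ is supported in $\DD$ and has derivatives of orders $0,\dots,3$ bounded by $C$.

\subsection{Size of the Flow}

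Fix $y\in\R^2$. For $i<i_*$, let $\chi_i$ be the $C^1$-norm on $\DD$ of the map $u\mapsto U_i(y)^{-1}F_i(y+T_i(y)u)$, and let $Q=\sum_{i<i_*}\chi_i^2$.

\begin{lemma}\label{lem:det}
On every sample path, $|J_{i_*}(y)|\le Ck^{-1/4}(k+Q)$.
\end{lemma}

\begin{IEEEproof}
Fields without an argument are evaluated at $y$. The quantity $\kappa_i=\langle G_i,\Sigma_i\rangle$ measures the misalignment of the $i$-th ellipse. Lemma~\ref{lem:slow}(a) and Eq.~\eqref{eq:G} give
\begin{equation}\label{eq:steps}
|F_i|\le\sqrt{3\lambda}\,\chi_i,\qquad|\nu_i\cdot F_i|\le\sqrt{\kappa_i/\lambda}\,\chi_i.
\end{equation}
The function $h(J)=\sqrt{R^2+|J|^2}$ has Hessian between $0$ and $I/R$, and $\nu_i=\nabla h(J_i)$. Thus
\begin{equation}\label{eq:taylor}
h(J_{i_*})\le R+\sum_{i<i_*}\Bigl(\sqrt{\kappa_i/\lambda}\,\chi_i+\frac{3\lambda}{2R}\chi_i^2\Bigr).
\end{equation}
Since $R=\lambda^{3/2}=k/\sqrt\lambda$, it suffices to show that $\sum_{i<i_*}\kappa_i\le C(k+Q)$.

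Let $\ell_i=\lambda\sup_{w\in O_i(y)}|\nu_i(w)-\nu_i(y)|$. For $w\in O_i(y)$ and $j<i$, we have $\|w-y\|_{j,y}\le2^{j-i}$, and so $|F_j(w)-F_j(y)|\le\sqrt{3\lambda}\,2^{j-i}\chi_j$. It follows that
\[
\ell_i\le\sqrt3\sum_{j<i}2^{j-i}\chi_j,\qquad\sum_{i<i_*}\ell_i^2\le3Q.
\]
For $\nu,\nu'\in\DD$, let $\ell=\lambda|\nu-\nu'|$, $\omega=\sqrt{\det G(\nu)}$, and $\omega'=\sqrt{\det G(\nu')}$. Then $1/\lambda\le\omega'\le\sqrt2$ and $\omega\le(1+\ell)\omega'$. By Eq.~\eqref{eq:G},
\[
\langle G(\nu),G(\nu')\rangle=\lambda^2\bigl((\nu-\nu')\cdot\nu'^\perp\bigr)^2+\omega^2+\omega'^2\le3(1+\ell^2)\omega'^2.
\]
Also $\langle G(\nu'),\Sigma_i\rangle\ge2\omega'$, by the inequality of arithmetic and geometric means. The ratio of these two expressions is at most $3(1+\ell^2)$. Pairing Eq.~\eqref{eq:update} with $G_i(y)$ and using $\Sigma_{i+1}\le\Psi/4$, we obtain
\[
\langle G_i,\Sigma_{i+1}\rangle\le\tfrac14\bigl(\kappa_i+45(1+\ell_i^2)\bigr).
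\]
Since $|\nu_{i+1}-\nu_i|\le|F_i|/R$, Eqs.~\eqref{eq:G} and \eqref{eq:steps} now give
\[
\kappa_{i+1}\le2\langle G_i,\Sigma_{i+1}\rangle+6\lambda^2|\nu_{i+1}-\nu_i|^2\le\tfrac12\kappa_i+23(1+\ell_i^2)+18\chi_i^2.
\]
Summing over $i$, with $\kappa_0\le2$ and $i_*\le k$, proves the required bound.
\end{IEEEproof}

\begin{lemma}\label{lem:prob}
$\E e^{cQ}\le C^k$.
\end{lemma}

\begin{IEEEproof}
The matrices $U_i(y)$ depend on the disturbances that enter $F_i$, so we first replace them by deterministic matrices. Call $U$ and $\hat U$ \emph{$a$-close} if $U^{-1}\hat U$ and its inverse have norm at most $a$. If $U_i(y)$ is $2$-close to $\hat U_i$, then $\hat U_i^{-1}U_{i+1}(y)$ lies in a fixed compact subset of $SL_2(\R)$. So $U_{i+1}(y)$ is $2$-close to one of at most $C$ matrices determined by $\hat U_i$. Starting from $\hat U_0=I$, we obtain at most $C^k$ deterministic sequences in $SL_2(\R)$, one of which is $2$-close to $U_i(y)$ for all $i$. It suffices to fix one sequence for which this event $\Omega$ is nonempty, and to show that $\E[e^{cQ};\Omega]\le C^k$.

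Let $Z_i$ be the set of lattice points in $y+6r_i\hat U_i\DD$. This ellipse has semi-axes at least one, so $|Z_i|\le Cr_i^2$. Define
\[
\hat F_i(u)=\sum_z\xi_z\,\hat U_i^{-1}V_{i,z}(y+r_i\hat U_iu),
\]
where the sum includes only those $z\in Z_i$ for which $U_i(z)$ is $4$-close to $\hat U_i$. This restriction is predictable. If $O_i(z)$ meets $O_i(y)$, then Lemma~\ref{lem:slow}(c) shows that $U_i(z)$ is $2$-close to $U_i(y)$ and that $\|z-y\|_{i,y}\le3$. On $\Omega$, we have therefore dropped no term that affects $\chi_i$. The planar Sobolev embedding $H^3\subset C^1$ gives, on $\Omega$,
\begin{equation}\label{eq:sob}
Q\le C\sum_{|\beta|\le3}\int_{2\DD}\sum_{i<i_*}|\partial^\beta\hat F_i(u)|^2\,du.
\end{equation}

Fix $\beta$ and $u$, and let $Y=(\partial^\beta\hat F_i(u))_{i<i_*}\in\R^{2i_*}$. For a deterministic vector $a=(a_i)$ with $a_i\in\R^2$, the product $a\cdot Y$ is a sum of the $\xi_z$ with predictable coefficients. By Eq.~\eqref{eq:profile}, the coefficient of $\xi_z$ is at most $C\sum_i|a_i|r_i^{-1}1\{z\in Z_i\}$ in absolute value. The squares of the coefficients sum to at most
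\[
C\sum_{i,j}|a_i||a_j|\frac{|Z_i\cap Z_j|}{r_ir_j}\le C\sum_{i,j}|a_i||a_j|M^{-|i-j|}\le C|a|^2.
\]
Eq.~\eqref{eq:mart} yields $\E e^{a\cdot Y}\le e^{C|a|^2}$. Averaging over a Gaussian vector $a$ with a small constant variance gives $\E e^{c|Y|^2}\le C^k$. Jensen's inequality, applied to the sum and integral in Eq.~\eqref{eq:sob}, finishes the proof.
\end{IEEEproof}

\subsection{The Balancing Rule}

\begin{theorem}\label{thm:balance}
Let $H$ be a connected graph with $K$ vertices, let $k\ge\max\{1,\log K\}$, and let $\alpha=3/4$. There is a rule that computes $q(t)$ and $f(t)$ from $\xi(1),\dots,\xi(t)$, satisfies Eq.~\eqref{eq:balance}, and returns zero on zero input. Under Eq.~\eqref{eq:noise}, each entry $Y$ of $q(t)$ or $f(t)$ satisfies
\[
\Pr(|Y|>Ck^\alpha)\le e^{-k}.
\]
If $H$ is a box in $\mathbb Z^{d-1}$ with $d\ge3$, whose sides differ by at most a factor of two, then the same holds with $\alpha=1/2$.
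\end{theorem}

\begin{IEEEproof}
First let $H$ be a path. We transport each $\xi_z$, where $z=(x,t)$, in three parts.
\begin{enumerate}
\item Move it along straight segments from $z$ to the density $\varphi_{T_{i_*}(z)}(\cdot-z)$.
\item Move it on to $\varphi_{KI}(\cdot-z)$ with the fields $V_{i,z}$, according to Eq.~\eqref{eq:divV}.
\item Translate this density horizontally to $\varphi_{KI}(\cdot-(0,t))$.
\end{enumerate}
The final density does not depend on $x$, and $\sum_x\xi_x(t)=0$. So the total flow has divergence $\xi_z$ at each $z$ and no divergence elsewhere. For $x\in\mathbb Z$, let $q_x(t)$ and $f_{x,x+1}(t)$ be its fluxes through the top and right sides of the unit square centered at $(x,t)$. They satisfy Eq.~\eqref{eq:balance} on $\mathbb Z$, depend only on $\xi(1),\dots,\xi(t)$, and vanish for $|x|>3K$.

We claim that the flux $Y$ of each part through a given side satisfies
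\begin{equation}\label{eq:expmom}
\E\exp(ck^{1/4}|Y|)\le C^k.
\end{equation}
In the first part, each $\xi_z$ has a predictable coefficient in $[-1,1]$, which vanishes unless $O_{i_*}(z)$ meets the side. In that case the midpoint $y$ of the side has $\|y-z\|_{i_*,z}\le2$, and so $\|y-z\|_{i_*,y}\le3$ by Lemma~\ref{lem:slow}(c). At most $Cr_{i_*}^2\le C\sqrt k$ points $z$ qualify. By Eq.~\eqref{eq:mart}, $Y$ is $C\sqrt k$-subgaussian, which implies Eq.~\eqref{eq:expmom}. The second part is the field $J_{i_*}$, for which the claim follows from Lemmas~\ref{lem:det} and~\ref{lem:prob} and Jensen's inequality along the side. In the third part, at most $CK^2$ points contribute, with deterministic coefficients of size at most $C/K$. So its flux is $C$-subgaussian.

Fold $\mathbb Z$ onto $H$ by repeated reflection at $1/2$ and $K+1/2$. This preserves Eq.~\eqref{eq:balance}, and each new entry is a signed sum of a bounded number of old entries. Eq.~\eqref{eq:expmom} is preserved by such sums, with other constants. Markov's inequality then gives the tail bound.

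For general $H$, list the vertices in depth-first order along a spanning tree, and treat the list as a path. Route the flow between consecutive vertices through the tree. Each tree edge is used at most twice, so Eq.~\eqref{eq:expmom} holds again.

For a box with longest side $L$, let $\tilde H$ be the union of the unit cubes centered at its vertices. Move $\xi_z$ along straight segments to the uniform distribution on $\tilde H\times[t+L,t+2L]$. Again the final densities cancel, and we read off $q$ and $f$ as fluxes through unit faces. The direction of a segment has a bounded density. Hence the coefficient of $\xi_z$ on a face at distance $r$ is at most $C(1+r)^{1-d}$. The squared coefficients sum to at most $C\sum_{r\ge1}r^{d-1}r^{2-2d}\le C$. Each entry is thus $C$-subgaussian, which gives $\alpha=1/2$.
\end{IEEEproof}

\section{Network Performance of Fading Meshes}\label{sec:perf}

\subsection{A Causal Routing Policy}

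We next run the balancing rule in every layer. The rule occasionally fails, and in a long network some layer is almost always affected. The policy must therefore recover from failures locally.

\begin{lemma}\label{lem:policy}
There is a causal policy with $\bar B\le CN\bigl(K\log^{2\alpha}(1/\delta)+1/\delta\bigr)$, where $\alpha=3/4$ in general, and $\alpha=1/2$ for a mesh of dimension $d\ge3$.
\end{lemma}

\begin{IEEEproof}
We may assume $K\le C/\delta$. Indeed, a larger $H$ can be partitioned into connected pieces with between $1/\delta$ and $C/\delta$ vertices. To do so, repeatedly remove a minimal rooted subtree with at least $1/\delta$ vertices from a spanning tree, and attach the remainder to an adjacent piece. For a grid, use boxes with sides between $l$ and $2l$, where $l=\lceil\delta^{-1/(d-1)}\rceil$. Operating the pieces separately and adding their bounds gives the claim for $H$.

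\emph{Forward transmissions.} Let $k=7\log(1/\delta)$. Group the slots into \emph{frames} of $b=\lceil C_2k^{2\alpha}\rceil$ slots, with $C_2$ large. Group the frames into \emph{epochs} of $m=40K+1$ frames. Give each node $\Theta=(14+\Delta)b$ units of dummy data at time zero. We bound the backlog including this data. Omitting the dummy data from all transmissions gives a causal policy whose backlog is no larger.

Let $\hat X_{n,x}$ be the minimum of $2b$ and the capacity, during a frame, of the forward link from $(n,x)$. By (A1), its mean is at least $b-Ce^{-cb}\ge(1-\delta/4)b$, and its centered version is $Cb$-subgaussian.

Each layer is either \emph{open} or \emph{closed}, as specified below. All layers start open, and the sink is always open. Hop $n$ is \emph{blocked} if layer $n$ or layer $n+1$ is closed. It is \emph{active} in a frame if, at the start of the frame, it is not blocked and layer $n$ holds at least $K\Theta$ units. Each link of an active hop sends $\hat X_{n,x}$, and the other hops send nothing. At frame boundaries, the average backlog in a layer is thus at least $\Theta-2b$.

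\emph{Lateral transmissions.} Fix a layer and an epoch. For frame $j=1,\dots,m$, let $\zeta(j)\in\R^H$ be the forward inflow minus the forward outflow, with its average over $H$ subtracted. Its entries are at most $4b$ in absolute value. Activity is decided before the frame and is common to all links of a hop. Therefore $\zeta/(C\sqrt b)$ satisfies Eq.~\eqref{eq:noise}. Apply Theorem~\ref{thm:balance} afresh in each epoch, and scale its output back to obtain $q$ and $f$. For large $C_2$, each entry exceeds $b/4$ in absolute value with probability at most $e^{-k}$, given the history before the epoch.

The layer raises an \emph{alarm} at the end of frame $j$ if an entry of $q(j)$ or $f(j)$ exceeds $b/4$ in absolute value, or if one of its lateral links had capacity below $b/2$ during the frame. The layer is closed from an alarm until the end of the following epoch, and is open at all other times. Given the history before an epoch, the probability of an alarm in a given layer during that epoch is at most
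\begin{equation}\label{eq:alarm}
CmK(e^{-k}+e^{-cb})\le\delta^4.
\end{equation}

Lateral links execute \emph{orders} as fast as their capacities allow, until the orders are complete. Define the \emph{imbalance} $\psi\in\R^H$ as the backlogs minus their average, computed as if all orders issued so far were complete. Let $\psi^0$ be its value at the start of the epoch. Let $f^0$ be the flow on a fixed spanning tree with $\dv f^0=\psi^0$, so that $\|f^0\|_\infty\le K\|\psi^0\|_\infty$. At the end of frame $j<m$, if there has been no alarm in this epoch, the layer orders the flow $f(j)+f^0/(m-1)$. It does so whether it is open or closed.

\emph{Feasibility.} Suppose there was no alarm in frames $1,\dots,j-1$. By Eq.~\eqref{eq:balance}, the imbalance at the end of frame $j$, before and after a new order, is respectively
\[
\frac{m-j}{m-1}\,\psi^0+q(j-1)+\zeta(j)\qquad\text{and}\qquad\frac{m-j-1}{m-1}\,\psi^0+q(j).
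\]
After an alarm, $\psi$ stays constant for the rest of the epoch. An epoch without an alarm thus ends with $\|\psi\|_\infty\le5b$. An epoch that starts open has $\|\psi^0\|_\infty\le5b$, and so $\|\psi\|_\infty\le10b$ at all its frame boundaries. An epoch that starts closed has $\zeta=q=f=0$, so $\|\psi\|_\infty$ does not increase. By induction, $\|\psi\|_\infty\le10b$ at all frame boundaries.

Each order is therefore at most $b/4+10Kb/(m-1)=b/2$ per link. A new order is issued only after a frame without an alarm, during which any previous order was completed. Each node thus starts a frame with at least $\Theta-2b-10b-\Delta b/2=2b+\Delta b/2$ units. This covers all that it may have to send in the frame.

\emph{Concatenation.} Now measure time in frames. Let $D_n(t)$ be the amount sent over hop $n$ before frame $t$, with $D_0(t)=(1-\delta)Kbt$. Let $u-1$ be the last frame before $t$ at whose start layer $n$ held less than $K\Theta$, with $u=0$ if there is none. Then $D_n(u)\ge D_{n-1}(u)-2Kb$. In frames $u,\dots,t-1$, hop $n$ is active whenever it is not blocked. Iterating from $n=N$ down to $n=1$ gives
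\begin{align}
B(bt)\le NK(\Theta+2b)&+\max_u\Bigl\{\Xi(u)-\tfrac14Kb\delta(t-u_1)\Bigr\}\notag\\
&+2Kb\max_u\Bigl\{Z(u)-\tfrac14\delta(t-u_1)\Bigr\}.\label{eq:three}
\end{align}
The maxima run over $0\le u_1\le\dots\le u_{N+1}=t$. Here $\Xi(u)$ is the sum of $\sum_x(\E\hat X_{n,x}-\hat X_{n,x}(\tau))$ over the pairs $(n,\tau)$ with $u_n\le\tau<u_{n+1}$, and $Z(u)$ is the number of these pairs for which hop $n$ is blocked in frame $\tau$.

The summands of $\Xi$ are independent and $CKb$-subgaussian. After rescaling, Lemma~\ref{lem:chain} for a cascade ($L=1$, $\eta=1$) bounds the mean of the first maximum by $CN\cdot Kb/(Kb\delta)=CN/\delta$.

For the second maximum, define a \emph{chain} as a sequence of alarms with strictly increasing epochs and nondecreasing layers. If hop $n$ is blocked in epoch $i$, there is an alarm in layer $n$ or $n+1$, during epoch $i$ or $i-1$. At least $Z(u)/m$ epochs contribute to $Z(u)$. Select one blocked pair in each of them, and keep those of the most frequent of the four alarm types. This gives a chain of length $j\ge Z(u)/(4m)$. If $Z(u)>\delta(t-u_1)/4$, then $t-u_1<16mj/\delta$, and the chain lies within the last $19j/\delta$ epochs.

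Let $j_*\ge0$ be the largest $j$ for which the last $19j/\delta$ epochs contain a chain of length $j$. The second maximum is at most $4mj_*$. There are at most $(19e/\delta)^j$ choices of epochs and $\binom{N-1+j}{j}$ choices of layers for such a chain. Each choice has probability at most $\delta^{4j}$, by Eq.~\eqref{eq:alarm} and successive conditioning. With the binomial series that is also used in \cite{ALB},
\[
\E2^{j_*}\le\sum_{j\ge0}\binom{N-1+j}{j}(38e\delta^3)^j=(1-38e\delta^3)^{-N}.
\]
By Jensen's inequality, $\E j_*\le CN\delta^3$. Since $m\le C/\delta$, the last term of Eq.~\eqref{eq:three} has mean at most $CNKb$. Within a frame the backlog grows by at most $Kb$. Hence $\E B(t)\le CN(Kb+1/\delta)$ in every slot.
\end{IEEEproof}

\subsection{Optimal End-to-End Delay}

\begin{theorem}\label{thm:main}
Consider the network of Sec.~\ref{sec:model}, with i.i.d.\ capacities satisfying (A1) and (A2), and constant-rate arrivals at load $1-\delta$. The following hold for all $N$, all $K$, and all $0<\delta\le\delta_0$. The constants, including $\delta_0$, depend only on the law of $X$, on $\Delta$, and on $d$.
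\begin{itemize}
\item {\sc Planar mesh:}
\[
W_{\rm causal}\asymp W_{\rm all}\asymp N\Bigl(\frac1{K\delta}+\log^{3/2}\frac1\delta\Bigr).
\]
\item {\sc Mesh of dimension $d\ge3$:}
\[
W_{\rm causal}\asymp N\Bigl(\frac1{K\delta}+\log\frac1\delta\Bigr),\qquad
W_{\rm all}\asymp N\Bigl(\frac1{K\delta}+1\Bigr).
\]
\item {\sc Any connected $H$ with degrees at most $\Delta$:}
\[
cN\Bigl(\frac1{K\delta}+\log\frac1\delta\Bigr)\le W_{\rm causal}\le CN\Bigl(\frac1{K\delta}+\log^{3/2}\frac1\delta\Bigr).
\]
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Theorem~\ref{thm:lower} gives all lower bounds. Lemma~\ref{lem:policy} gives the upper bounds on $W_{\rm causal}$, and $W_{\rm all}\le W_{\rm causal}$. It remains to bound $W_{\rm all}$ for $d\ge3$.

Use the policy of Lemma~\ref{lem:cut}. For a cut $u$, let $P=\sum_n(s_{n+1}-s_n)^+$. Since $s_1\le t=s_{N+1}$, we have $P\ge t-s_1$ and $2P\ge\sum_n|s_{n+1}-s_n|$. By convexity, $|\mathcal E(u)|\ge\Lambda(u)+KP$. The expression maximized in Eq.~\eqref{eq:cut} therefore has mean
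\[
(1-\delta)K(t-s_1)-|\mathcal E(u)|\le-\Lambda(u)-K\delta P\le-\tfrac12\Phi_\delta(u).
\]
Its centered part is the sum of $1-X_e(\tau)$ over $\mathcal E(u)$. By (A1) and Lemma~\ref{lem:chain}, $\E B(t)\le CN(K+1/\delta)$ for all $t$.
\end{IEEEproof}

As an example, consider Rayleigh channels with a fixed average SNR at load $1-1/N$, for large $N$. A single cascade of $N$ hops has optimal mean delay of order $N^2$. In an $N\times N$ mesh, the optimum is of order $N\log^{3/2}N$, with or without knowledge of the future. In an $N\times N\times N$ mesh, it is of order $N\log N$ for causal policies, and of order $N$ when the future is known.

\section{Conclusion}\label{sec:concl}

We have determined the order of the optimal mean delay near capacity in meshes of independent fading channels, uniformly in their length and width. The backlog $1/\delta$ that a cascade incurs at every node is incurred only once per layer in a mesh. The remaining delay is the cost of moving imbalances sideways, and it depends on the dimension. In the plane, this cost is set by cuts in space and time, and a causal policy meets the cut bound up to a constant factor. In higher dimensions the cuts allow a bounded cost per hop, and the logarithm that remains is due to not knowing the future.

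We have not optimized the constants, and our policy coordinates the nodes of adjacent layers. It remains open whether a policy that sees only neighboring queues can attain the same orders, and how the exponents change under interference or with fading that has long memory.

\end{document}
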